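# A square-root isoperimetric inequality for order Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let X be a nonempty set containing at most half of the set E of linear extensions of an n-element poset, and let d_X(e) be the number of adjacent transpositions that take e ∈ X into E − X. We show that the mean of √d_X over X is at least (60n)⁻¹√ln(|E|/|X|). It follows that the graph of linear extensions has vertex expansion Ω(n^{−3/2}). Both bounds have the best possible order. We also show that the order Markov chain has conductance at least 1/(√2 n(n−1)), which is √2 times the bound of Dyer and Frieze. As an application we determine up to an absolute factor, for every poset other than a chain and every T ≥ n − 1, the conductance of T steps of the walk in terms of its spectral gap.

## 1. A square-root isoperimetric inequality for linear extensions and new lower bounds on expansion and conductance

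Let A be a poset on {1,…,n} that is not a chain, and let E be its set of linear extensions, written as words e = e(1)…e(n). For 1 ≤ k ≤ n − 1, the involution t_k of E exchanges e(k) and e(k+1) if they are incomparable, and fixes e otherwise. Distinct extensions e and t_k e are *neighbours*. For a function g on E put P_k g = (g + g∘t_k)/2. The order Markov chain of Karzanov and Khachiyan [KK] has transition matrix

$$M=\frac1{n-1}\sum_{k=1}^{n-1}P_k .$$

For X ⊂ E and e ∈ X, let d_X(e) be the number of neighbours of e outside X. Let N(X) be the set of extensions outside X that have a neighbour in X. The capacity of the cut and the conductance of M are

$$C(X)=\sum_{e\in X}d_X(e),\qquad \alpha=\frac1{2n-2}\min_{1\le|X|\le|E|/2}\frac{C(X)}{|X|}.$$

It was proved in [KK] that α ≥ 2^{−3/2}n^{−5/2}, and the order n⁻² was conjectured there. Dyer and Frieze [DF] confirmed the conjecture. Their isoperimetric inequality, used with the maximum norm, gives

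$$C(X)\ge |X|/n\quad(|X|\le|E|/2),\qquad\text{that is,}\qquad \alpha\ge\frac1{2n(n-1)}. \tag{1.1}$$

This is the best general bound on α that we know of in the literature. Refinements of such edge bounds for small sets are given in [MS], and the case of an antichain is discussed in [CDE].

Later progress on the chain came from coupling. Let ‖·‖ and Var refer to the uniform probability measure on E, and put

$$\mathcal D(g)=\sum_k\|g-P_kg\|^2=\frac1{2|E|}\sum_{\{e,e'\}\text{ neighbours}}\big(g(e)-g(e')\big)^2,\qquad \lambda=\min_{g\ne\text{const}}\frac{\mathcal D(g)}{\operatorname{Var}g}.$$

The spectral gap of M is γ = λ/(n − 1). Wilson [Wi], refining the path coupling of Bubley and Dyer [BD], showed that M mixes in O(n³ log n) steps and that

$$\lambda\ge1-\cos(\pi/n)\ge4/n^2. \tag{1.2}$$

The bound (1.1) allows the edges of a cut to be concentrated at a few extensions, up to n − 1 at each. For vertex expansion it therefore gives only |N(X)| ≥ |X|/n². Our main result, (1.3) below, is that (1.1) survives, up to a constant, when each d_X(e) is replaced by its square root. It is the analogue for linear extensions of Talagrand's inequality on the discrete cube [Ta].

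**Theorem 1.** *Let 1 ≤ |X| ≤ |E|/2 and ℓ = ln(|E|/|X|). Then*

$$\sum_{e\in X}\sqrt{d_X(e)}\ \ge\ \frac{\sqrt\ell}{60\,n}\,|X|, \tag{1.3}$$

$$|N(X)|\ \ge\ \frac{\sqrt\ell}{60\,n^{3/2}}\,|X|. \tag{1.4}$$

*Moreover C(X) ≥ √2 |X|/n, so that*

$$\alpha\ \ge\ \frac1{\sqrt2\,n(n-1)}. \tag{1.5}$$

**Remark 1.** The powers of n and ℓ in (1.3) and (1.4) are optimal. Let A be an antichain and let X_r be the set of permutations with at most r inversions. The number of inversions is asymptotically normal, with some mean m and with standard deviation s ∼ n^{3/2}/6. Fix z ≥ 1, and let Φ be the standard normal distribution function.

As r runs from m − (z+1)s to m − zs, the quantity ln|X_r| grows by ln(Φ(−z)/Φ(−z−1)) + o(1) = O(z). So for large n some r in this range satisfies |X_{r+1} − X_r| = O(z n^{−3/2})|X_r|, and ℓ ≥ z²/2 for both sets. Then X_r attains (1.4), and X_{r+1} attains (1.3), up to absolute factors.

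**Remark 2.** In an antichain, the set "1 precedes 2" has C(X) = 2|X|/n. Hence the least conductance among n-element posets lies between 1/√2 and 1 times 1/(n(n−1)). We do not determine the exact constant.

We derive (1.3) and (1.4) from a more general inequality. The t_k with odd k act on disjoint pairs of positions, so each of their joint orbits in E is a discrete cube, possibly of dimension 0. We call these orbits the *odd cubes*, and define the *even cubes* in the same way. Summing over the odd cubes and then over the even cubes, put

$$B(X)=\sum_H\frac{|H\cap X|\,|H-X|}{|H|},\qquad \beta=\min_{1\le|X|\le|E|/2}\frac{B(X)}{|X|}.$$

Thus B ignores how many edges are cut inside a cube and records only how evenly the cube is divided.

**Theorem 2.** *For X and ℓ as in Theorem 1,*

$$B(X)\ge\frac{\sqrt\ell}{70\,n}\,|X|. \tag{1.6}$$

*Furthermore, for every poset that is not a chain,*

$$\sqrt\lambda/832\ \le\ \beta\ \le\ 2\sqrt\lambda. \tag{1.7}$$

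The lower bound in (1.7) is an inequality of Buser's type [Bu], [Le]. Discrete versions are known under curvature assumptions, with constants that depend on the degree or on the least transition rate [KKRT], [Mü]. Here no discrete curvature is assumed, and the constant is absolute.

As in [KK], we work in the order polytope

$$Q=\{x\in[0,1]^n: x_i\le x_j\text{ whenever }i<j\text{ in }A\}.$$

It is triangulated by the simplexes Q(e) = {0 ≤ x_{e(1)} ≤ … ≤ x_{e(n)} ≤ 1}, each of volume 1/n!. The polyhedral surface separating X from E − X has area proportional to C(X), which may be far larger than B(X). The idea of the proof is to smooth this surface at the scale 1/n, so that both its area and the displaced volume are controlled by B(X).

Let ρ be the uniform probability measure on Q. We regard a function on E as a function on Q that is constant on each simplex, and use ‖·‖ also for the norm of L²(ρ). For x ∈ Q(e) define the spacings

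$$\delta_k=x_{e(k+1)}-x_{e(k)}\quad(0\le k\le n),\qquad\text{where }x_{e(0)}=0,\ x_{e(n+1)}=1.$$

Under ρ, the extension e is uniform on E, and the spacings are independent of e and uniform on the simplex {δ_k ≥ 0, Σδ_k = 1}. In particular,

$$\text{any }m\le n\text{ of the spacings have a joint density bounded by }n!/(n-m)!\le n^m. \tag{1.8}$$

We shall use the following known facts. Put J(p) = exp(−Φ⁻¹(p)²/2) for 0 ≤ p ≤ 1. This function is concave and symmetric about 1/2, with J(0) = 0 and J(1/2) = 1. Hence J(p) ≥ 2 min(p, 1−p). For a probability measure ω on ℝⁿ, let ω⁺(U) = liminf_{h↓0} ω(U_h − U)/h, where U_h is the Euclidean h-neighbourhood of U.

If ω is a Gaussian measure with covariance σ²I and arbitrary mean, conditioned on a convex set with nonempty interior, then for all Borel sets U

$$\omega^+(U)\ge\frac{J(\omega(U))}{\sigma\sqrt{2\pi}}. \tag{1.9}$$

This is the Bakry–Ledoux inequality [BL]. It also follows from Caffarelli's contraction theorem [Ca]. Next, for absolutely continuous ω and Lipschitz W with values in [0,1], the co-area inequality [BH] states that

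$$\int|\nabla W|\,d\omega\ge\int_0^1\omega^+(\{W>r\})\,dr. \tag{1.10}$$

**Lemma 1.** *For every Borel set U ⊂ Q we have ρ⁺(U) ≥ J(ρ(U)). Also J(μ) ≥ μ√(3 ln(1/μ)) for 0 < μ ≤ 1/2.*

*Proof.* We use the standard passage from Gauss space to the unit cube (see, e.g., [BM]), which preserves the order of the coordinates. The map x ↦ (Φ(x_1),…,Φ(x_n)) has Lipschitz constant (2π)^{−1/2}. It carries the standard Gaussian measure, conditioned on the convex cone {x_i ≤ x_j whenever i < j in A}, to ρ. So the first claim follows from (1.9).

For the second, write μ = Φ(−z) with z ≥ 0, and let r(z) = Φ′(z)/Φ(−z). The function r is increasing, r(z) ≥ z, and r(0)² = 2/π. Therefore

$$\ln\frac1\mu=\ln2+\int_0^zr\le\ln2+r(z)^2\le\Big(1+\frac\pi2\ln2\Big)r(z)^2\le\frac{2\pi}3r(z)^2=\frac{J(\mu)^2}{3\mu^2}.\qquad\square$$

The next two lemmas transfer functions from E to Q and back, at the cost of absolute constants only.

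**Lemma 2.** *For every g: E → [0,1] there is a Lipschitz function F: Q → [0,1] with*

$$\|F-g\|^2\le\tfrac14\mathcal D(g),\qquad\|\nabla F\|^2\le48\,n^2\,\mathcal D(g).$$

*Proof.* For S ⊂ {1,…,n−1}, let P_S be the orthogonal projection onto the functions invariant under all t_k with k ∈ S. It averages over orbits, so it preserves the range [0,1]. Call the maximal intervals of S its *runs*. Involutions from different runs commute. Hence P_S is the product of the commuting projections P_K over the runs K of S, and

$$\|g-P_Sg\|^2\le\sum_{K\text{ a run of }S}\|g-P_Kg\|^2. \tag{1.11}$$

If K is the run of S ∪ {k} containing k, then P_{S−{k}}P_K = P_{S∪{k}}. Therefore

$$\|(P_{S\cup\{k\}}-P_{S-\{k\}})g\|\le\|g-P_Kg\|. \tag{1.12}$$

Let K be any interval of size m. The graph of linear extensions of a poset is connected, so each orbit of {t_k : k ∈ K} is a copy of the set of all linear extensions of an induced subposet with m + 1 elements. Applying (1.2) on each orbit gives

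$$\|g-P_Kg\|^2\le\frac{(m+1)^2}4\sum_{k\in K}\|g-P_kg\|^2. \tag{1.13}$$

Let θ(s) = max(0, 1 − 4ns) for s ≥ 0. Then n∫θ = 1/8 and n∫(θ′)² = 4n². Given x ∈ Q(e), form a random set S by including each k ∈ {1,…,n−1} independently with probability θ(δ_k), and define

$$F(x)=\mathbb E_S\,(P_Sg)(e).$$

Suppose that x ∈ Q(e) ∩ Q(e′). The spacings of x are the same in both simplexes. The words e and e′ differ only inside blocks of equal coordinates, so they are joined by involutions t_k with δ_k = 0. All such k belong to S with probability 1, and the two definitions of F(x) agree. Thus F is continuous on the convex set Q and Lipschitz on each simplex, and so it is Lipschitz on Q.

By (1.8), a given interval of size m is contained in S with probability at most 8^{−m}, after averaging over the spacings. Each k lies in at most m such intervals. Since the spacings are independent of e, Jensen's inequality, (1.11) and (1.13) yield

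$$\|F-g\|^2\le\mathcal D(g)\sum_{m\ge1}\frac{m(m+1)^2}{4}\,8^{-m}\le\tfrac14\mathcal D(g).$$

The sum equals p(2+p)/(2(1−p)⁴) at p = 1/8, which is less than 0.23.

On Q(e), the function F depends only on δ_1,…,δ_{n−1}. Its partial derivatives in these variables are, almost everywhere,

$$F_k=\theta'(\delta_k)\,\mathbb E_S\big((P_{S\cup\{k\}}-P_{S-\{k\}})g\big)(e).$$

With F_0 = F_n = 0 we have ∂F/∂x_{e(k)} = F_{k−1} − F_k, so |∇F|² ≤ 4ΣF_k². By Jensen's inequality, (1.12) and (1.8),

$$\|F_k\|^2\le\sum_{K\ni k}\mathbb E\Big[\theta'(\delta_k)^2\prod_{j\in K-\{k\}}\theta(\delta_j)\Big]\|g-P_Kg\|^2\le4n^2\sum_{K\ni k}8^{1-|K|}\|g-P_Kg\|^2,$$

where K ranges over intervals. Summing over k and using (1.13), we obtain

$$\|\nabla F\|^2\le16n^2\,\mathcal D(g)\sum_{m\ge1}\frac{m^2(m+1)^2}4\,8^{1-m}.$$

This sum equals (1+4p+p²)/(1−p)⁵ at p = 1/8, which is less than 3. □

**Lemma 3.** *Let G be a smooth function on ℝⁿ, and let Ḡ(e) be its mean over Q(e). Then 𝒟(Ḡ) ≤ 2n⁻²‖∇G‖².*

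*Proof.* Let e′ = t_k e ≠ e, and put a = e(k), b = e(k+1) and s = (x_b − x_a)/2. Fix x_a + x_b and all the other coordinates. The resulting section of Q(e) ∪ Q(e′) is an interval −h ≤ s ≤ h, whose positive half lies in Q(e). On this interval h − |s| = min(δ_{k−1}, δ_{k+1}).

Write ⟨·⟩ for the mean over Q(e) ∪ Q(e′). Integration by parts in s gives

$$\bar G(e)-\bar G(e')=2\langle G\operatorname{sgn}s\rangle=2\big\langle\min(\delta_{k-1},\delta_{k+1})\,(\partial_bG-\partial_aG)\big\rangle.$$

The minimum of two spacings exceeds r ≤ 1/2 with probability (1 − 2r)ⁿ. Its second moment is therefore 1/(2(n+1)(n+2)). By the Cauchy–Schwarz inequality,

$$\big(\bar G(e)-\bar G(e')\big)^2\le4n^{-2}\big\langle(\partial_aG)^2+(\partial_bG)^2\big\rangle.$$

Now sum over all pairs of neighbours. Each of the two simplexes has weight 1/2 in ⟨·⟩, and each element takes part in at most two transpositions of a given word. So the sum is at most 4n⁻²|E|‖∇G‖². □

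The following lemma is the main step. It says that an indicator function cannot be too close to a function of small energy.

**Lemma 4.** *Let f be the indicator of X, where 0 < μ = |X|/|E| ≤ 1/2, and let ℓ = ln(1/μ). Suppose that g: E → [0,1], Δ > 0 and 0 < ε ≤ 2 satisfy*

$$\|f-g\|^2\le\Delta,\qquad\mathcal D(g)\le\varepsilon^2\Delta.$$

*Then*

$$\mu\le\Big(8+\frac{33\,n\varepsilon}{\sqrt\ell}\Big)\Delta, \tag{1.14}$$

$$\mu\le\Big(32+\frac{400\,\varepsilon}{\sqrt\lambda}\Big)\Delta. \tag{1.15}$$

*Proof.* Lemma 2 gives F with ‖F − f‖ ≤ 2√Δ and ‖∇F‖ ≤ 7nε√Δ. We turn these into L¹ estimates by the device of Modica and Mortola [MM]. Let φ(s) = 2s² on [0,1/2] and φ(s) = 1 − 2(1−s)² on [1/2,1], and put W = φ(F). Since f takes only the values 0 and 1,

$$|W-f|\le2|F-f|^2,\qquad|\nabla W|=4\min(F,1-F)\,|\nabla F|\le4|F-f|\,|\nabla F|.$$

Consequently

$$\int|W-f|\,d\rho\le8\Delta,\qquad\int|\nabla W|\,d\rho\le56\,n\varepsilon\Delta. \tag{1.16}$$

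Let p_r = ρ(W > r). Then ∫₀¹|p_r − μ| dr ≤ ∫|W − f| dρ ≤ 8Δ. Since J is concave and μ ≤ 1/2, we have J(p) ≥ J(μ)(1 − |p − μ|/μ) for all p ∈ [0,1]. Now (1.10) and Lemma 1 give

$$56\,n\varepsilon\Delta\ge\int_0^1J(p_r)\,dr\ge\frac{J(\mu)}\mu\,(\mu-8\Delta).$$

As J(μ)/μ ≥ √(3ℓ) and 56/√3 < 33, this proves (1.14).

For (1.15) we follow the scheme of Ledoux's proof of Buser's inequality [Le]. In place of the heat semigroup we condition on a noisy observation, as in stochastic localization [El]. Let σ = n⁻¹√(2/λ). Let ξ have law ρ, let Z be an independent standard Gaussian vector, and put

$$\eta=\xi+\sigma Z,\qquad q(y)=\mathbb E[f(\xi)\mid\eta=y],\qquad R=\mathbb E\big(q(\eta)-f(\xi)\big)^2.$$

Given η = y, the law ω of ξ is a Gaussian measure with covariance σ²I conditioned on Q. Let c be a median of W under ω. By (1.9) and (1.10),

$$\int|W-c|\,d\omega=\int_0^1\min\{\omega(W>r),\omega(W\le r)\}\,dr\le\sigma\sqrt{\pi/2}\int|\nabla W|\,d\omega.$$

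The conditional variance of f satisfies

$$q(1-q)\le\min(q,1-q)\le\int|f-c|\,d\omega\le\int|f-W|\,d\omega+\int|W-c|\,d\omega.$$

Averaging over η, and using (1.16) and 56√π < 100, we get

$$R\le\big(8+100\,\varepsilon/\sqrt\lambda\big)\Delta. \tag{1.17}$$

The function G(x) = 𝔼 q(x + σZ) is smooth, and σ∇G(x) = 𝔼[Z q(x + σZ)]. For fixed x ∈ Q, apply Bessel's inequality for the orthonormal system 1, Z_1,…,Z_n to the random variable q(x + σZ) − f(x). This gives

$$\big(G(x)-f(x)\big)^2+\sigma^2|\nabla G(x)|^2\le\mathbb E\big(q(x+\sigma Z)-f(x)\big)^2.$$

Integrating over x, we find that ‖G − f‖² + σ²‖∇G‖² ≤ R.

Since f is constant on each simplex, ‖Ḡ − f‖ ≤ ‖G − f‖. By Lemma 3 and the choice of σ, Var Ḡ ≤ 𝒟(Ḡ)/λ ≤ σ²‖∇G‖². Therefore

$$\mu/2\le\operatorname{Var}f\le2\|f-\bar G\|^2+2\operatorname{Var}\bar G\le2R,$$

and (1.15) follows from (1.17). □

*Proof of Theorem 2.* Let P_odd and P_even be the products of the P_k over odd and even k respectively. They average over the odd and the even cubes. For the indicator f of X put

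$$\Delta=\|f-P_{\rm odd}f\|^2+\|f-P_{\rm even}f\|^2=B(X)/|E|,\qquad u=P_{\rm odd}f,\qquad g=P_{\rm even}u.$$

The decomposition f − g = (f − P_even f) + P_even(f − u) is orthogonal, so ‖f − g‖² ≤ Δ. Also

$$\|u-g\|=\|(I-P_{\rm even})u\|\le\|f-P_{\rm even}f\|+\|f-u\|\le\sqrt{2\Delta}.$$

We bound 𝒟(g) by the argument of the detectability lemma [AALV], in the form given in [AAV]. Even k contribute nothing to 𝒟(g). For odd k, let R_k be the product of the P_j over even j with j < k − 1 and 2 ≤ j ≤ n − 1. This operator commutes with P_k, so (I − P_k)R_k u = 0. The factors of P_even that are missing from R_{k+4} also commute with P_k, and they are contractions. Hence

$$\|(I-P_k)g\|^2\le\|(I-P_k)R_{k+4}u\|^2\le\|R_{k+4}u-R_ku\|^2=\|R_ku\|^2-\|R_{k+4}u\|^2.$$

The sums over k ≡ 1 and over k ≡ 3 (mod 4) telescope, and each is at most ‖u‖² − ‖g‖² = ‖u − g‖². Thus 𝒟(g) ≤ 4Δ, and Lemma 4 applies with ε = 2.

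Since ℓ ≤ ln n! ≤ n²/4, inequality (1.14) gives μ ≤ 70nΔ/√ℓ. This is (1.6).

Next we check that λ ≤ 1. Take two incomparable elements, and let Y be the set of extensions in which the first precedes the second. The edges leaving Y form a matching. So, with p = |Y|/|E|, we have 𝒟(1_Y) ≤ min(p, 1−p)/2 ≤ Var 1_Y. Now (1.15) gives μ ≤ 832Δ/√λ, which is the lower bound in (1.7).

Finally, the reversible chain (P_odd + P_even)/2 has conductance β/2. By (1.11), its Dirichlet form is at most 𝒟/2, so its spectral gap is at most λ/2. Cheeger's inequality [SJ] states that the gap of a reversible chain is at least half the square of its conductance. Hence β ≤ 2√λ. □

It remains to deduce Theorem 1.

*Proof of Theorem 1.* For a subset Y of a discrete cube H, with d_Y counted inside H and taken to be 0 off Y,

$$\frac1{|H|}\sum_{e\in H}\sqrt{d_Y(e)}\ \ge\ \psi\big(|Y|/|H|\big),\qquad\psi(a)=\sqrt3\,a(1-a). \tag{1.18}$$

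This is Talagrand's inequality [Ta] with the constant of Bobkov and Götze [BG]. We recall the induction on the dimension, the case of dimension 0 being trivial. Split H into two opposite facets, in which Y has densities a_0 ≤ a_1, and let D = a_1 − a_0. By the induction hypothesis and Minkowski's inequality, the left side of (1.18) is at least

$$\tfrac12\psi(a_0)+\tfrac12\sqrt{\psi(a_1)^2+D^2}\ \ge\ \tfrac12\psi(a_0)+\tfrac12\psi(a_1)+\tfrac{\sqrt3}4D^2=\psi\Big(\frac{a_0+a_1}2\Big).$$

The inequality here follows on squaring, since √3 ψ(a_1) + 3D²/4 ≤ 3a_1 − 9a_1²/4 ≤ 1.

Write d_X = d_odd + d_even, according to the parity of the transposition. Then √d_X ≥ (√d_odd + √d_even)/√2. Applying (1.18) in every cube gives

$$\sum_{e\in X}\sqrt{d_X(e)}\ \ge\ \sqrt{3/2}\;B(X)\qquad\text{for all }X\subset E. \tag{1.19}$$

Together with (1.6), this proves (1.3). Now apply (1.19) to E − X. The left side is at most √n |N(X)|, and B(E − X) = B(X). This proves (1.4).

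For (1.5), let U be the union of the Q(e) with e ∈ X. As computed in [KK], the boundary of U inside Q consists of C(X) facets, each of area √2/(n−1)!. Since Q has volume |E|/n!, Lemma 1 gives

$$\sqrt2\,n\,C(X)/|E|=\rho^+(U)\ge J\big(|X|/|E|\big)\ge2|X|/|E|.\qquad\square$$

## 2. An application to the conductance of several steps of the walk

Even the exact worst-case value of α would give only γ = Ω(n⁻⁴) through Cheeger's inequality, whereas γ = Ω(n⁻³) by (1.2). We show that this loss disappears, on every poset, when the walk is observed once every n − 1 steps. Let

$$\alpha_T=\min_{1\le|X|\le|E|/2}\ \frac1{|X|}\sum_{e\in X,\ e'\notin X}M^T(e,e')$$

be the conductance of the T-th power of M, so that α_1 = α.

**Theorem 3.** *For every n-element poset that is not a chain and every integer T ≥ n − 1,*

$$\tfrac1{432}\min\big\{1,\sqrt{T\gamma}\big\}\ \le\ \alpha_T\ \le\ \min\big\{1,\sqrt{2T\gamma}\big\}. \tag{2.1}$$

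*For every integer T ≥ 1, the minimum of α_T over such posets is, up to absolute factors,*

$$\min\big\{Tn^{-2},\ T^{1/2}n^{-3/2},\ 1\big\}. \tag{2.2}$$

*Proof.* The matrix M is an average of orthogonal projections, so its eigenvalues lie in [0,1]. The gap of M^T is 1 − (1−γ)^T ≤ Tγ, and the upper bound in (2.1) follows from Cheeger's inequality.

For the lower bound, let f be the indicator of X, and put Δ = ⟨f, (I − M^T)f⟩ and g = M^T f, with the inner product of L²(E). The ratio in the definition of α_T equals Δ/μ. For 0 ≤ x ≤ 1,

$$(1-x^T)^2\le1-x^T,\qquad T(1-x)x^{2T}\le1-x^T.$$

Expanding f in eigenfunctions of M therefore gives ‖f − g‖² ≤ Δ and 𝒟(g) ≤ (n−1)Δ/T. So Lemma 4 applies with ε = √((n−1)/T), and (1.15) reads

$$\mu\le\big(32+400/\sqrt{T\gamma}\big)\Delta.$$

This proves (2.1).

Since (1 − x^T)/T does not increase with T, neither does α_T/T. In particular α_T ≥ Tα_{n−1}/(n−1) for T ≤ n − 1. With (2.1) and (1.2), this gives the lower bound of order (2.2) for all T.

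For the matching upper bound, take the disjoint union of a chain and one point. Its graph of linear extensions is a path with n vertices, so α = O(n⁻²) and γ = O(n⁻³). It remains to use α_T ≤ min{Tα, √(2Tγ), 1}, which holds for every T. □

**Remark 3.** The same example shows that the lower bound in (2.1) fails for T = o(n).

**Remark 4.** Conductance now also yields the mixing order n³ log n found by Wilson, in the relative pointwise sense used in [KK]. Morris and Peres [MP] proved the following for a chain on E with uniform stationary law and holding probabilities at least 1/2. For 0 < ν < 1, all transition probabilities are within ν/|E| of 1/|E| after

$$j\ge1+\int_{4/|E|}^{4/\nu}\frac{4\,du}{u\,\phi(u)^2}$$

steps, where ϕ(u) is the least conductance of a nonempty set of density at most min(u, 1/2).

Apply this to L = (I + M^{n−1})/2. By (1.14) with ε = 1, we have ϕ(u)² ≥ max{ln(1/u), ln 2}/(74n)², so j = O(n² log(n/ν)) suffices. Let Π be the projection onto the constants. Then 0 ≤ M^{(n−1)j} − Π ≤ L^j − Π as quadratic forms, and the largest absolute entry of a positive semidefinite matrix lies on its diagonal. Hence M reaches relative accuracy ν in O(n³ log(n/ν)) steps.
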